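# Limits of Interval Elimination for PAC Prediction Sets Under Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC prediction sets under label shift can be built by pushing confidence intervals for the confusion matrix through Gaussian elimination (Si et al., 2024). The method returns an answer only if no pivot interval contains zero. We determine how accurate the classifier must be to ensure this with polynomially many samples. With $K$ equally likely source labels, $\tilde O(K^2)$ samples suffice if every class has accuracy at least a fixed $a>1/2$. For every $a<1/2$, we construct a confusion matrix with condition number at most $2.1$ on which $\exp(K^{\Omega(1)})$ samples are necessary. This holds for all valid confidence intervals and all pivot orders, even if large blocks are eliminated at once with the tightest possible interval updates. With a polynomial condition number, the bound becomes $\exp(\Omega(K/\log K))$, which is optimal up to the logarithm. We also prove that interval elimination fails on a Gaussian random matrix under every pivot order unless its input intervals are nearly exponentially narrow.

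## 1 Introduction

A prediction set reports several plausible labels, and a PAC guarantee ensures that it has the desired coverage for most calibration samples. When label frequencies change after calibration, the guarantee can be restored by importance weighting. The weights solve a linear system whose matrix is the confusion matrix of a classifier, and this matrix must itself be estimated.

Si et al. (2024) handle the estimation error by running Gaussian elimination on confidence intervals. Their Theorem 3.2 requires the pivot intervals to stay away from zero. In their Appendix D, they argue that this asks little beyond invertibility, because each off-diagonal entry of a confusion matrix is typically much smaller than the diagonal entries. They also suggest extending the technique to other solvers, such as the LU decomposition.

We study how far this approach can be taken. Its natural improvements are sharper input intervals, better pivots, block elimination and tighter update rules. We show that, in the worst case, all of these together cannot bring the required per-class accuracy below one half.

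**Contributions.** For a uniform source distribution on $K$ labels, we prove the following bounds on the number of samples needed for interval elimination to finish.

| Per-class accuracy | Condition number | Worst-case sample size | Result |
|---|---|---|---|
| fixed $a>1/2$ | any | $\tilde O(K^2)$ | Theorem 4.1 |
| fixed $a<1/2$ | at most $2.1$ | at least $\exp(K^{\Omega(1)})$ | Theorem 3.6 |
| $1/2+1/K$ | any | $\tilde O(K^6)$ | Theorem 4.1 |
| $1/2-1/K$ | at most $K^9$ | between $e^{\Omega(K/\log K)}$ and $e^{O(K)}$ | Theorem 4.2, Lemma 4.3 |

The lower bounds are the main contribution. They hold even if the pivots are chosen with knowledge of the true matrix. They measure a loss caused by elimination itself, since on the same instances the input intervals determine the weights after polynomially many samples.

**Example.** Suppose that class $i$ is predicted as $i$, $i+1$ and $i+2$ with probabilities $0.4$, $0.4$ and $0.2$. Elimination in the natural order solves a recurrence $2w_i+2w_{i-1}+w_{i-2}=y_i$. The effect of an actual error decays at rate $1/\sqrt2$ per label. Interval widths cannot cancel, so they obey $r_i\ge r_{i-1}+r_{i-2}/2$ and grow by about $10^{13}$ over 100 labels. This calculation concerns one pivot order. Our task is to force growth for all $(K!)^2$ orders at once.

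**Related work.** The linear system is due to Lipton et al. (2018), and Park et al. (2022) turn intervals for the weights into PAC prediction sets. The closest statistical work is that of Li et al. (2026), who replace elimination by linear programming. They prove that their intervals are never wider, bound their diameter, and illustrate the gap with a two-class example and experiments. Our results show that the gap in sample size can be nearly exponential, however the elimination is organized.

Interval Gaussian elimination is classical (Neumaier, 1990), as is its block version (Garloff, 1990). Alefeld (1977) showed that it finishes on H-matrices, and Theorem 4.1 is a quantitative application of his comparison argument. Reichmann (1979) showed that it can break down on a box of invertible matrices. Wongwises (1975) observed exponential overestimation experimentally. Rump (2010) explains this through a lower bound on the widths in terms of the triangular factor for a given pivot order, and Lemma 3.1 is a block form of that bound. We know of no earlier superpolynomial lower bound that holds for all pivot orders. The phenomenon differs from entry growth in ordinary elimination (see Shah and Urschel, 2026), which is bounded on our main example under every diagonal pivot order.

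## 2 Problem Formulation

### 2.1 Background on Label Shift

We observe $m$ labeled examples from a source $P$ and $n$ unlabeled examples from a target $Q$. Both have labels in $[K]$ and the same distribution of $X$ given $Y$. For a fixed classifier $g$, let
$$c_{ij}=P(g(X)=i,\,Y=j),\qquad q^*_i=Q(g(X)=i),\qquad w^*_j=\frac{Q(Y=j)}{P(Y=j)}.$$
The confusion matrix $C=(c_{ij})$ satisfies $Cw^*=q^*$.

We call $C$ *balanced* if every column sums to $1/K$. Its *accuracy* is then $\min_j Kc_{jj}$. Every nonnegative matrix whose entries sum to one is a confusion matrix: take covariates in $[K]$ and $g(x)=x$. Our lower bounds use this realization.

Condition numbers are in the spectral norm, and logarithms are natural unless marked otherwise.

### 2.2 Interval Elimination

A *box* of matrices is a product of closed intervals, one per entry. We write $A\pm\omega$ for the box with center $A$ and all radii equal to $\omega$.

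An elimination *step* chooses equally large nonempty sets $I$ and $J$ of remaining rows and columns. Its *size* is $|I|$. The step is *legal* if $S[I,J]$ is invertible for every $S$ in the current box. It replaces that box by any box containing all the Schur complements
$$S[I^c,J^c]-S[I^c,J]\,S[I,J]^{-1}S[I,J^c].$$
A box is *$b$-eliminable* if some sequence of legal steps, each of size at most $b$, removes all rows. Every sub-box of a $b$-eliminable box is $b$-eliminable.

This definition places no limit on the computation used to choose pivots or update intervals. It covers elimination with any pivoting, and the corresponding LU and block LU factorizations. The algorithms PS-W and PS-C of Si et al. return a prediction set only if their input box is $1$-eliminable. The same holds for the sign-aware variant in their Appendix D.

A *confidence box of level $1-\delta$* is a rule that maps the source sample to a box, and that covers the true confusion matrix with probability at least $1-\delta$ under every source. We call $C$ **$(m_0,b)$-hard** if, for every $\delta$, every such rule and every $m\le m_0$,
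$$\mathbb P_C[\text{the confidence box is } b\text{-eliminable}]\le 2\delta+1/K.$$
Hardness does not depend on the target or on $n$, so it applies even when there is no shift.

## 3 Lower Bound

We first reduce the growth of the intervals to a property of the elimination multipliers. We then use expanders to force many columns of the partial inverses to have large $\ell_1$ norm, in every order. A small heavy-tailed perturbation converts these large norms into large multipliers. The lemmas are proved in Appendices A–C.

### 3.1 Growth of the Intervals

A *schedule* is a pair of ordered partitions $(I_1,I_2,\dots)$ and $(J_1,J_2,\dots)$ of the rows and columns, with $|I_r|=|J_r|$. We call $(I_r,J_r)$ the $r$th *window*. Grouping consecutive steps of an elimination gives a schedule.

Let $A$ have rows $a_i$ and invertible leading blocks $A[I_{\le r},J_{\le r}]$. For $t\in I_r$, let $z_t$ be the vector supported on $J_{\le r}$ such that
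$$\langle a_i,z_t\rangle=\mathbb 1(i=t)\qquad\text{for all } i\in I_{\le r}.\tag{1}$$
Thus $z_t$ depends only on the rows in $I_{\le r}$. For $i\in I_r$ and $t\in I_{<r}$, define the *multipliers* and *gains*
$$\ell_{it}=\langle a_i,z_t\rangle,\qquad h_i=1+\sum_{t\in I_{<r}}|\ell_{it}|\,h_t.$$
Neither changes when the columns of $A$ are rescaled.

**Lemma 3.1 (Large Gains Cause Breakdown).** *Let $\|A\|_2\le1$ and $\omega>0$. If a schedule arises from a complete sequence of legal steps on $A\pm\omega$, then $\omega^2\max_i h_i<2$.*

For the next lemma, fix a schedule with at most $R$ windows of at most $B$ rows each. Let $A$ be random, and reveal its rows in a fixed order consistent with the windows. Some rows are designated *active*. The status of a row must be determined by the rows in its own and earlier windows.

**Lemma 3.2 (Repeated Doubling).** *Suppose that for every row $i$, conditionally on the preceding rows, every set $\mathcal P$ of $p$ active rows from a single earlier window satisfies*
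$$\mathbb P\Big[\sum_{t\in\mathcal P}|\ell_{it}|<2\Big]\le\pi\le 1.$$
*Then for any $f>0$, except with probability $2^K\pi^f$,*
$$\log_2\max_i h_i\ \ge\ \frac{\#\{\text{active rows}\}-f-R(p-1)}{B}-1.$$

### 3.2 Expander Blocks

Fix $a<1/2$. All constants in the rest of this section may depend on $a$. Choose $\xi\in(0,0.01]$ with $1/(2+2\xi)\ge a$, and set $\rho=1+\xi$ and $\eta=\xi/4$. Since $\rho(1-\eta)>1$, there is an even integer $d$ with
$$\eta d\ge8,\qquad \frac{3\rho}{\sqrt d}\le0.01,\qquad \theta:=\frac{\rho(1-\eta)}{1+8\rho/d}>1.\tag{2}$$

We use two facts about a random $d$-regular graph on $k$ vertices. Each holds with probability tending to one as $k\to\infty$.

- Every adjacency eigenvalue other than the top one has absolute value at most $3\sqrt d$ (Friedman, 2008).
- For a constant $\alpha=\alpha(d)\in(0,1/2]$, every set $S$ of at most $\alpha k$ vertices has a neighborhood of size $|N(S)|\ge(d-3)|S|$ (Hoory et al., 2006, Theorem 4.16).

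For each large $k$, fix a graph with both properties. Let $G$ be its adjacency matrix, and set
$$H=\mathrm{Id}+(\rho/d)\,G.$$
The eigenvalues of $H$ lie in $[0.99,2.01]$. However, the off-diagonal mass $\rho$ of each column slightly exceeds its diagonal entry, with the following consequence.

**Lemma 3.3 (No Order Has Short Solutions).** *There is $\gamma\in(0,1)$ such that the following holds for all large $k$. Number the vertices $1,\dots,k$ in any order, and let $z_1,\dots,z_k\in\mathbb R^k$ be arbitrary. Then at least $\alpha k/3$ indices $t$ violate the condition*
$$\|z_t\|_1\le k^\gamma\quad\text{and}\quad |(Hz_t)_i-\mathbb 1(i=t)|\le k^{-2}\ \text{ for all } i\le t.\tag{3}$$

### 3.3 Heavy-Tailed Confusions

Set
$$k_0=\lfloor K^{1/8}\rfloor,\qquad s=\lfloor\sqrt K\rfloor,\qquad M=k_0^\gamma,\qquad \sigma=\frac{\xi}{2K\log K}.$$
Partition the labels into blocks with sizes in $[k_0,2k_0]$. Let $A_0$ be block diagonal, with the matrix $H$ of the appropriate size on each block. Define
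$$A=A_0+E,\qquad E_{ij}=\sigma Y_{ij},\tag{4}$$
where the $1/Y_{ij}$ are independent and uniform on $[1/s,1]$. Almost surely, every square submatrix of $A$ is invertible.

Write $\|z\|_{(s)}$ for the sum of the $s$ largest absolute entries of $z$. The heavy tail makes a fresh row sensitive to this norm.

**Lemma 3.4 (Anti-Concentration).** *For large $K$, every fixed $z$ with $\|z\|_{(s)}\ge M$, every row $a_i$ of (4) and every $x>0$,*
$$\mathbb P\big[|\langle a_i,z\rangle|\le x\big]\le\frac1K+\frac{8x\log^2K}{\sigma M}.$$

### 3.4 Overall Lower Bound

The last ingredient converts interval radii into sample sizes.

**Lemma 3.5 (Confidence Boxes Are Not Too Narrow).** *Let $K\ge2$. If a confusion matrix $C$ has all entries at least $K^2\omega$ and $C\pm\omega$ is not $b$-eliminable, then $C$ is $(1/(2K^3\omega),\,b)$-hard.*

**Theorem 3.6 (Lower Bound Below Accuracy One Half).** *For every $a<1/2$ there is $c>0$ such that, for all large $K$, some balanced confusion matrix $C$ has the following properties.*

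1. *Its accuracy is at least $a$ and its condition number is at most $2.1$.*
2. *Every off-diagonal entry is at most $1\%$ of every diagonal entry. In particular, $g$ is the Bayes classifier for the source.*
3. *It is $(\exp(K^c),\,K^{1-2c})$-hard.*

*Proof.* **The matrix.** Draw $A$ from (4). Since $\mathbb EY_{ij}=\log s/(1-1/s)\le\log K$, each row and column sum of $E$ has mean at most $\xi/2$. Its terms lie in $[0,1/s]$. By the Chernoff bound, the event $\Omega$ that all these sums are at most $\xi$ has probability tending to one.

On $\Omega$ we have $\|E\|_2\le\xi$, so the singular values of $A$ lie in $[0.98,2.02]$. Its column sums lie in $[2,2+2\xi]$. Its diagonal entries are at least $1$, and its other entries are at most $\rho/d+1/s\le0.005$. Rescale each column to have sum $1/K$, and call the result $C$. Properties 1 and 2 follow, as $1.01\cdot2.02/0.98<2.1$. Moreover, $\|C\|_2\le1$ and all entries of $C$ are at least $\sigma/(3K)$.

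**Every schedule has many active rows.** Call row $t$ active if $\|z_t\|_{(s)}\ge M$. Suppose that $\Omega$ holds and $t$ is inactive. Separating the $s$ largest entries of $z_t$ from the rest, which are at most $M/s$ in absolute value, gives
$$\|Ez_t\|_\infty\le M/s+\xi M/s\le(2k_0)^{-2}.$$
Number the rows of each block consistently with the schedule. By (1), and because blocks have at most $s$ labels, the restriction of $z_t$ to the block of $t$ satisfies (3). Applying Lemma 3.3 to each block shows that, on $\Omega$, every schedule has at least $\nu K$ active rows, where $\nu=\alpha/3$.

**Every schedule has a large gain.** Set
$$c=\gamma\nu/600,\qquad R=\lfloor K^{2c}\rfloor,\qquad p=\lceil\nu K/(4R)\rceil.$$
For large $K$ we have $R\le M^{\nu/32}$. Fix a schedule with at most $R$ windows of at most $B=2K/R$ rows each. The probabilities that follow are not conditioned on $\Omega$.

If $p$ multipliers have absolute sum below $2$, then at least half of them have absolute value at most $4/p$. By Lemma 3.4 and Markov's inequality, the conditional probability in Lemma 3.2 is therefore at most
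$$2\left(\frac1K+\frac{32\log^2K}{p\sigma M}\right)=O\!\left(\frac{R\log^3K}{M}\right)\le M^{-1/2}.$$
Apply that lemma with $f=\nu K/4$. There are at most $R^{2K}$ such schedules, so its conclusion fails for at least one of them with probability at most
$$R^{2K}\,2^K M^{-\nu K/8}\le(2M^{-\nu/16})^K\to0.$$
We can thus fix an outcome in $\Omega$ for which every such schedule satisfies
$$\log_2\max_i h_i\ge\nu R/4-1.\tag{5}$$

**Every elimination breaks down.** Let $\omega=\exp(-2K^c)$, and suppose that $C\pm\omega$ is $K^{1-2c}$-eliminable. Each step has size at most $K/R$. Group consecutive steps, closing a window as soon as it has at least $K/R$ rows. This gives at most $R$ windows of at most $2K/R$ rows each.

Lemma 3.1 and (5) imply $\exp(-4K^c)<2^{2-\nu R/4}$, which is false for large $K$. Property 3 now follows from Lemma 3.5. ∎

## 4 Tightness

In this section, $L=\log(2K(K+1)/\delta)$. The *Clopper–Pearson box* uses an equal-tailed interval with error probability $\delta/(K(K+1))$ for each entry of $C$ and $q^*$. It covers both with probability at least $1-\delta$. Proofs are in Appendices D and E.

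### 4.1 Accuracy Above One Half

The constant $1/2$ in Theorem 3.6 cannot be increased. Above it, no pivoting is needed.

**Theorem 4.1 (Upper Bound Above Accuracy One Half).** *Let $C$ be balanced with accuracy at least $a>1/2$, and let $\Delta\in(0,1]$. Suppose that*
$$m\ge\frac{4096K^2L}{(2a-1)^4\Delta^2},\qquad n\ge\frac{4096KL}{(2a-1)^4\Delta^2}.$$
*Whenever the Clopper–Pearson box covers $(C,q^*)$, elimination and back substitution in the natural order finish in ordinary interval arithmetic. The output intervals contain $w^*$ and have average width at most $\Delta$.*

Passing these intervals to the calibration method of Park et al. (2022), as Si et al. do, gives PAC prediction sets with no further condition on the pivots.

### 4.2 A Nearly Exponential Lower Bound

Lemmas 3.1 and 3.2 also apply to dense random matrices, where windows of logarithmic size are enough.

**Theorem 4.2 (Random Matrices and Paired Classes).** *There is an absolute constant $c>0$ for which the following hold.*

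1. *Let $A$ be a $K\times K$ matrix of independent standard Gaussians. With probability tending to one, $A\pm e^{-cK/\log K}$ is not $1$-eliminable.*
2. *For all large even $K$, some balanced confusion matrix with accuracy at least $1/2-1/K$ and condition number at most $K^9$ is $(e^{cK/\log K},\,1)$-hard.*

The next lemma shows that this exponent is optimal up to the logarithm, and that our instances are statistically easy. Its second part is a standard perturbation bound, similar to the diameter bounds of Li et al. (2026).

**Lemma 4.3 (Upper Bounds at Any Accuracy).** *Let $C$ be balanced with condition number $\kappa$, and suppose that the Clopper–Pearson box covers $(C,q^*)$.*

1. *If $m\ge256\cdot64^K\kappa^2K^4L$, then the box for $C$ is $1$-eliminable.*
2. *If $\Delta\in(0,1]$ and $m,n\ge1024\kappa^2K^4L/\Delta^2$, then the solution $w$ of every system in the box satisfies $\|w-w^*\|_2\le\Delta$.*

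The linear programs of Li et al. compute the coordinate ranges of the nonnegative solutions. They therefore need only polynomially many samples on the instances of Theorems 3.6 and 4.2.

## 5 Conclusion

We have shown that per-class accuracy one half separates polynomial from superpolynomial worst-case sample size for interval elimination. Below it, good conditioning and small individual confusion probabilities do not suffice, whichever pivots are used. Avoiding the loss requires a different kind of step, such as preconditioning or optimizing over the original constraints.

Our lower bounds are asymptotic. The exponent in Theorem 3.6 is small, and the theorem does not predict failure on benchmarks with a few classes. The best exponent at bounded condition number, and the behavior at accuracy exactly $1/2$, remain open.

## A Proofs of Lemmas 3.1 and 3.2

**Lemma 3.1.** Let $\mathcal B^r$ be the box after $r$ windows, and let $S^r$ be the corresponding Schur complement of $A$.

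Take any matrix in any $\mathcal B^r$. Its successive Schur complements lie in the later boxes, so all its pivot blocks are invertible. Hence the matrix is invertible, and so are its leading blocks.

In particular, every leading block of $A$ has least singular value greater than $\omega$. Otherwise a perturbation of spectral norm at most $\omega$, which stays inside $A\pm\omega$, would make that block singular. It follows that $\omega<1$ and that all entries of $S^r$ have absolute value at most $1+1/\omega\le2/\omega$.

We claim that entry $(i,j)$ of $\mathcal B^r$ contains the interval
$$S^r_{ij}\pm\omega\Big(1+\sum_{t\in I_{\le r}}|\ell_{it}|h_t\Big).\tag{6}$$
This holds for $r=0$. For the induction step, let $t\in I_r$. Since $Az_t$ vanishes on $I_{<r}$, its remaining coordinates equal $S^{r-1}[\,\cdot\,,J_r]\,(z_t)_{J_r}$. By (1), every $i\in I_{>r}$ therefore satisfies
$$(\ell_{it})_{t\in I_r}=S^{r-1}[i,J_r]\,S^{r-1}[I_r,J_r]^{-1}.$$

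Fix $i\in I_{>r}$ and $j\in J_{>r}$. Add $e_i$ to entry $(i,j)$ of $S^{r-1}$, and add $e_t$ to entry $(t,j)$ for each $t\in I_r$. Entry $(i,j)$ of the next Schur complement changes by exactly $e_i-\sum_{t\in I_r}\ell_{it}e_t$. By induction, the perturbed matrix stays in $\mathcal B^{r-1}$ whenever
$$|e_t|\le\omega h_t\ \ (t\in I_r),\qquad |e_i|\le\omega\Big(1+\sum_{t\in I_{<r}}|\ell_{it}|h_t\Big).$$
Varying these perturbations independently proves (6).

For $i\in I_r$, every interval in row $i$ of $\mathcal B^{r-1}$ thus contains $S^{r-1}_{ij}\pm\omega h_i$. If $\omega^2h_i\ge2$, this box contains a matrix with a zero row, a contradiction. ∎

**Lemma 3.2.** Process the windows in order while maintaining a *pool* of rows, initially empty. Row $i$ *fails* if the current pool $\mathcal P$ is nonempty and $\sum_{t\in\mathcal P}|\ell_{it}|<2$. If a window has at least $p$ active rows that did not fail, replace the pool at the end of that window by the first $p$ of them. By the definition of the gains, every row in the pool has gain at least $2^{j-1}$ after the $j$th replacement.

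Each row fails with conditional probability at most $\pi$. A union bound over sets of rows shows that at least $f$ rows fail with probability at most $2^K\pi^f$.

Suppose that fewer fail. The windows without a replacement contain at most $R(p-1)$ active rows that did not fail, and each other window contains at most $B$. The number of replacements is therefore at least $(\#\{\text{active rows}\}-f-R(p-1))/B$. ∎

## B Proof of Lemma 3.3

The first step uses the expander closure familiar from proof complexity (see Alekhnovich et al., 2005). The second adapts the collision count of Berinde et al. (2008) and iterates it across scales, in the spirit of Guruswami et al. (2010).

Let $\beta=\log\theta/(2\log d)\in(0,1)$ and $\gamma=\beta/5$. Let $U$ consist of the last $u=\lfloor\alpha k\rfloor$ vertices, and let $D$ be the set of $t\in U$ that satisfy (3). It suffices to prove that $|D|<u/2$.

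**Step 1: removing a small set.** Start with $X=\varnothing$. While some vertex outside $X$ has more than $\eta d$ neighbors in $U\cup X\cup N(X)$, add it to $X$. Each addition contributes at most $(1-\eta)d$ new vertices to $N(X)\setminus(U\cup X)$. As long as $|X|\le\alpha k$, expansion gives
$$(d-3)|X|\le|N(X)|\le u+|X|+(1-\eta)d|X|.$$
By (2), this forces $|X|\le u/4$. Since $X$ grows one vertex at a time, the process stops with $|X|\le u/4$.

Let $T=[k]\setminus(U\cup X\cup N(X))$. Every vertex outside $X$ has at least $(1-\eta)d$ neighbors in $T$, and $H[T,X]=0$.

**Step 2: short solutions are small outside $X$.** Fix $t\in D$, and let $v$ be $z_t$ with its coordinates in $X$ set to zero. Every $i\in T$ precedes $t$, so
$$|v_i+(\rho/d)(Gv)_i|\le k^{-2}\qquad(i\in T).\tag{7}$$
List the vertices outside $X$ as $j_1,j_2,\dots$ in decreasing order of $|v_j|$. Let $S_l=\{j_1,\dots,j_l\}$ and $\mu(l)=\sum_{j\in S_l}|v_j|$. Fix $l$ with $d^2l\le\alpha k$, and set $T'=T\cap N(S_l)$.

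Consider the adjacent pairs $(i,j)$ with $i\in T'$, and give each the weight $|v_j|$. There are at most $d^2l$ pairs, all with $j\notin X$. Their total weight is at least $(1-\eta)d\,\mu(l)$.

Call a pair *late* if $j$ is not the first neighbor of $i$ in the list. For each $l'\le d^2l$, the number of late pairs with $j\in S_{l'}$ is at most $dl'-|N(S_{l'})|\le3l'$. By summation by parts, the late pairs with $j\in S_{d^2l}$ have total weight at most $3\mu(d^2l)$. Each remaining late pair has weight at most $\mu(d^2l)/(d^2l)$. All late pairs together thus weigh at most $4\mu(d^2l)$, and the triangle inequality gives
$$\sum_{i\in T'}|(Gv)_i|\ge(1-\eta)d\,\mu(l)-8\mu(d^2l).$$
On the other hand, (7) and $|T'|\le dl$ give
$$\frac\rho d\sum_{i\in T'}|(Gv)_i|\le\mu(d^2l)+\frac1k.$$
Combining the two bounds yields $\mu(l)\le\theta^{-1}(\mu(d^2l)+1/k)$.

Iterate this inequality $\lfloor\log(\alpha k)/\log d^2\rfloor$ times, starting at $l=1$. Since $\theta>1$ and $\|v\|_1\le k^\gamma$, we obtain $\|v\|_\infty=O(k^{\gamma-\beta})$. Hence
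$$\|v\|_2\le\sqrt{\|v\|_1\|v\|_\infty}=O(k^{\gamma-\beta/2}).\tag{8}$$

**Step 3: comparing volumes.** Suppose that $|D|\ge u/2$. Define a matrix $\Lambda$ indexed by $D\times D$ by setting $\Lambda_{it}=(Hz_t)_i$ for $i>t$ and $\Lambda_{it}=\mathbb 1(i=t)$ for $i\le t$. Then $\det\Lambda=1$.

By (3), column $t$ of $\Lambda$ is within $k^{-3/2}$ of $(Hz_t)_D$ in Euclidean norm, so it has norm $O(k^\gamma)$. By (8), it is within $O(k^{\gamma-\beta/2})$ of the column space $V$ of $H[D,X]$. Moreover, $\dim V\le u/4\le|D|/2$.

Apply the linear map that fixes $V$ and multiplies $V^\perp$ by $k^{\beta/2}$. The determinant becomes at least $k^{\beta|D|/4}$, while every column still has norm $O(k^\gamma)$. Hadamard's inequality gives $k^{\beta/4}=O(k^{\beta/5})$, which is false for large $k$. ∎

## C Proofs of Lemmas 3.4 and 3.5

**Lemma 3.4.** We have $\sum_{r\le s}1/r\le\log K$. Hence, for some $r\le s$, there are $r$ coordinates with $|z_j|\ge M/(r\log K)$.

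Set $y=\max\{1,r/(2\log K)\}\le s/2$. Then $\mathbb P[Y_{ij}\ge y]\ge1/(2y)$, and this probability is one if $y=1$. Except with probability $1/K$, at least one of the $r$ coordinates therefore has $Y_{ij}\ge y$.

Condition on which of them do, select the first such $j$, and condition on all other entries of the row. The density of $Y_{ij}$ is now at most $y^{-2}/(1/y-1/s)\le2/y$. Since $\langle a_i,z\rangle$ is affine in $Y_{ij}$ with slope $\sigma z_j$, it lies in $[-x,x]$ with probability at most
$$\frac{4x}{y\sigma|z_j|}\le\frac{8x\log^2K}{\sigma M}.\qquad∎$$

**Lemma 3.5.** Let $F$ have one entry equal to $1-K^2$ and all others equal to $1$. Both $C+\omega F$ and $C-\omega F$ are confusion matrices. The law of $m$ samples from either one is within total variation distance $mK^2\omega$ of the law under $C$.

Under $C$, the confidence box thus contains both matrices with probability at least $1-2\delta-2mK^2\omega$. A box containing both contains $C\pm\omega$, so it is not $b$-eliminable. ∎

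## D Proof of Theorem 4.2

**The paired model.** For part 2, split the labels into pairs. Both rows of a pair $\{i,i'\}$ have mean $u=e_i+e_{i'}+K^{-2}\mathbf 1$, where $e_i$ is the $i$th basis vector. Add $K^{-3}$ times a standard Gaussian vector to each row. The two vectors of a pair are jointly Gaussian with cross-covariance $\lambda\,\mathrm{Id}$, where $\lambda=\sqrt{1-K^{-8}}$. Different pairs are independent.

**A property of both models.** Fix an order of the rows and columns. In part 1, set $\sigma=1$ and call every row *quiet*. In part 2, set $\sigma=K^{-7}$ and call the later row of each pair quiet.

In both models, each row is conditionally Gaussian given the preceding rows, with covariance at least $\sigma^2\mathrm{Id}$. There are at least $K/2$ quiet rows, and each has the form
$$a_i=\lambda a_{i'}+u_i+\sigma\zeta_i,\qquad\|u_i\|_2\le\sigma.\tag{9}$$
Here $i'$ is an earlier row that is not quiet, and $\zeta_i$ is standard Gaussian and independent of the preceding rows. In part 2, $u_i=(1-\lambda)u$. In part 1, the first two terms are absent.

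**Active rows.** Let $p=\lceil10^6\log K\rceil$. Use consecutive windows of $B=12p$ pivots, the last possibly shorter. Let $V_r$ be the space of vectors supported on $J_{\le r}$ and orthogonal to the rows in $I_{<r}$. It is determined by those rows and almost surely has dimension $|I_r|$.

Given the earlier windows, the map $v\mapsto(\langle\zeta_i,v\rangle)_{i\in I_r\text{ quiet}}$ on $V_r$ is a standard Gaussian matrix with both dimensions at most $B$. The norm of such a matrix exceeds $2\sqrt B+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001).

Call the window *regular* if this norm is at most $p/40$. For large $K$, a window is irregular with conditional probability at most $e^{-p^2/4000}$. Designate the quiet rows of regular windows as active.

**Multipliers.** Let $\mathcal P$ be a set of $p$ active rows in window $r$, and let $v=\sum_{t\in\mathcal P}x_tz_t\in V_r$. For $i\in\mathcal P$, equation (1) gives $\langle a_i,v\rangle=x_i$ and $\langle a_{i'},v\rangle=0$. By (9),
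$$\|x\|_2\le\sigma(\sqrt p+p/40)\|v\|_2\le\sigma p\|v\|_2/20.$$
For any row in a later window, the vector of its multipliers on $\mathcal P$ is therefore conditionally Gaussian with covariance at least $(20/p)^2\mathrm{Id}$. Its density is at most $(p/50)^p$. The $\ell_1$ ball of radius $2$ has volume $4^p/p!\le(4e/p)^p$, so Lemma 3.2 applies with $\pi=e^{-p}$.

**All orders.** Take $f=K/8$. The probability that Lemma 3.2's conclusion fails, or that at least $K/(8B)$ windows are irregular, is at most
$$2^Ke^{-pK/8}+2^Ke^{-pK/384000}=o(K^{-2K}).$$
Otherwise, there are at least $3K/8$ active rows. Since $\lceil K/B\rceil(p-1)\le K/8$, we get
$$\log_2\max_i h_i\ge K/(96p)-1.$$
With probability tending to one, this holds for all $(K!)^2$ orders. In part 1 we also have $\|A\|_2\le K$ with probability tending to one. Applying Lemma 3.1 to $A/K$ proves that part.

**The confusion matrix.** In part 2, with probability tending to one, all noise entries have absolute value below $K^{-2}/2$. All entries of $A$ are then at least $K^{-2}/2$, its diagonal entries are at least $1$, and its row and column sums lie in $[2,2+2/K]$.

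The noise splits into a part shared within each pair and an independent part with i.i.d. entries of standard deviation $\sigma'=K^{-3}\sqrt{1-\lambda}\ge K^{-7}/\sqrt2$. For any fixed matrix perturbed by such i.i.d. Gaussian noise,
$$\mathbb P[\|A^{-1}\|_2\ge x]\le\frac{2.35\sqrt K}{x\sigma'}$$
(Sankar et al., 2006, Theorem 3.3). Hence $\|A^{-1}\|_2\le K^8$ with probability tending to one.

Fix an outcome with all these properties, and rescale the columns to have sum $1/K$. The result has accuracy at least $1/(2+2/K)\ge1/2-1/K$, condition number at most $K^9$, and entries at least $K^{-3}/6$. Lemmas 3.1 and 3.5 complete the proof. ∎

## E Proofs of Theorem 4.1 and Lemma 4.3

By the Chernoff bound, every point $c'$ of a Clopper–Pearson interval with empirical frequency $\hat c$ satisfies
$$(\sqrt{\hat c}-\sqrt{c'})^2\le\mathrm{KL}\big(\mathrm{Ber}(\hat c)\,\|\,\mathrm{Ber}(c')\big)\le L/m.$$
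If the box covers $(C,q^*)$, every $(C',q')$ in it therefore satisfies
$$|c'_{ij}-c_{ij}|\le4\sqrt{c_{ij}L/m}+4L/m,\qquad |q'_i-q_i^*|\le4\sqrt{q_i^*L/n}+4L/n.\tag{10}$$

**Theorem 4.1.** Write the system as $Ax=q^*$, with $A=KC$ and $x=w^*/K$. Let $\tau=2a-1$ and $\beta=\tau^2\Delta/8$. Let $D$ and $r$ be the radii that (10) gives for $A$ and $q^*$. By Cauchy–Schwarz and the assumed sample sizes, $\|r\|_1\le\beta$ and every column of $D$ sums to at most $\beta$.

Let $M^0$ be $A$ with its off-diagonal entries negated, and let $M^1=M^0-D$. Both have nonpositive off-diagonal entries, and their column sums are at least $\tau$ and $\tau/2$, respectively. Elimination on either matrix therefore keeps the diagonal positive and the other entries nonpositive. Their inverses have $\ell_1$ operator norms at most $1/\tau$ and $2/\tau$.

Run ordinary elimination and back substitution on the three systems
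$$Ax=q^*,\qquad M^0x^0=q^*,\qquad M^1x^1=q^*+r.$$
For a quantity $y$ in the first computation, let $y^0$ and $y^1$ be the absolute values of its counterparts in the other two. Let $[y]$ be the interval computed from the box. We claim that

- (i) diagonal entries satisfy $y\ge y^0$ and $[y]\subseteq y\pm(y^0-y^1)$;
- (ii) all other entries, right-hand sides and solution coordinates satisfy $|y|\le y^0$ and $[y]\subseteq y\pm(y^1-y^0)$.

Both hold initially. Under (i), the lower endpoint of $[y]$ is at least $y^1>0$, and the reciprocal of $y$ satisfies (ii) with counterparts $1/y^0$ and $1/y^1$. Property (ii) is preserved by products when the counterparts are multiplied. It is preserved by sums and differences when the counterparts are added.

By their sign patterns, the two comparison systems add absolute values in every update except a diagonal one. A diagonal update subtracts a quantity of type (ii) from one of type (i), which preserves (i). The claim follows by induction.

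Thus no pivot interval contains zero. The output intervals contain $x$ by the inclusion property of interval arithmetic. Their total width is at most
$$2\|x^1-x^0\|_1=2\|(M^1)^{-1}(r+Dx^0)\|_1\le\frac4\tau\Big(\beta+\frac\beta\tau\Big)\le\Delta.$$
Multiplying by $K$ gives the bound on the average width for $w^*$. ∎

**Lemma 4.3.** Since $C^\top\mathbf 1=\mathbf 1/K$, we have $\|C^{-1}\|_2\le\kappa K$.

For part 1, use the order given by complete pivoting on $C$. The inverse of each Schur complement is a submatrix of $C^{-1}$. Each pivot, being a largest entry, thus has absolute value $y\ge1/(\kappa K^2)$. If all intervals lie within $r\le y/2$ of the true entries, then after one step they lie within
$$r+\frac{(y+r)^2}{y-r}-y\le8r.$$
By (10), the initial distance is at most $8\sqrt{L/m}\le8^{-K}/(2\kappa K^2)$. Hence every step is legal.

For part 2, (10) shows that $\|C'-C\|_F$ and $\|q'-q^*\|_2$ are both at most $\Delta/(4\kappa K^2)$. In particular, $\|C'^{-1}\|_2\le2\kappa K$. Since $\|w^*\|_2\le K$,
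$$\|w-w^*\|_2=\big\|C'^{-1}\big(q'-q^*-(C'-C)w^*\big)\big\|_2\le2\kappa K\cdot\frac{(1+K)\Delta}{4\kappa K^2}\le\Delta.\qquad∎$$
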